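# Overloaded Attention Heads Jointly Reveal Their Features in a Random Toy Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Reading features off a model's weights is a basic goal of mechanistic interpretability. Franco, Loughridge and Crovella showed that the singular vectors of one attention head can align with features. They asked what happens when a head has more features than dimensions, and when there are many heads.

We study both questions in an asymptotic toy model. It has $N$ random isotropic features in dimension $D\ll N$, and $L$ heads of dimension $H$, with $LH/N\to\alpha$. Each head is assigned $K$ random feature pairs.

First, let the heads minimize the softmax loss, with Gaussian feature strengths, equal target logits, and $H\log^2N\le K=o(\sqrt{HD})$. Then no singular vector of any head aligns with any feature. Yet from the weights alone we find, for every feature, a group of heads whose *joint* singular vector has limiting squared cosine $\alpha/(1+\alpha)$ with it.

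Second, for heads that store their pairs with random codes, we determine how much the weights reveal. When $H\log^2N\le K\le\min(D,\sqrt{NH})/\log^2N$, the best possible mean squared cosine tends to exactly $\min(1,\alpha)$. Polynomial time suffices if also $K=o(\sqrt{HD})$. When $K/D\to\infty$, the best possible value tends to zero.

## 1. Introduction

If concepts are directions in a model's residual stream, then interpreting the model requires finding those directions. Probes and sparse autoencoders look for them in activations. Franco et al. (2026) look in the weights. They study *singular vector–feature (SVF) alignment*, in which features point along singular vectors of a head's matrix $\Omega=W_Q^\top W_K$.

Their theorems treat one head with at most two feature pairs. A head of dimension $H$ has only $H$ singular vector pairs, but it can serve many more feature pairs by storing them in superposition. We call such a head *overloaded*. Franco et al. leave the theory of overloaded heads open. They also ask whether the singular vectors of all heads have a useful collective description.

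> **Research Questions.** When no single head aligns with a feature, can the feature still be found from attention weights? How many features do the weights reveal, and at what computational cost?

We show that the two open questions are linked. An overloaded head holds only a faint trace of each feature, but traces in different heads reinforce one another. The difficulty is to discover which heads to combine without knowing any feature.

Our first result is deterministic. The others hold in the random model and scaling regime of Section 3.

> **Main Results.**
> - If features are shared evenly among heads and interference is small, a spectral algorithm finds one joint singular vector for each feature (Theorem 1).
> - This holds for heads that minimize the softmax loss with Gaussian strengths and equal target logits, when $H\log^2N\le K=o(\sqrt{HD})$. Individual singular vectors then align with nothing (Theorem 2).
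> - For random-code heads with $H\log^2N\le K\le\min(D,\sqrt{NH})/\log^2N$, the optimal mean squared cosine is $\min(1,LH/N)+o(1)$ (Theorems 3 and 4).
> - For random-code heads with $K\gg D$, no method recovers the features from the weights, although the heads can still work (Theorem 4).

## 2. Background

Merullo et al. (2024) use singular vectors to study communication between heads. Yamagiwa et al. (2026) compare heads through the principal angles between their weight subspaces. They find that these angles reflect function in GPT-2. Lee et al. (2026) observe superposition inside toy heads, using a decomposition that requires contrasting inputs. We know of no earlier guarantee for recovering superposed features from the weights of overloaded heads.

The closest mathematical work is on dictionary learning. Arora et al. (2014) and Agarwal et al. (2013) cluster samples that share an atom and estimate the atom from its cluster. We borrow this plan. Their pairwise tests require sparsity below about $\sqrt D$. Novikov and White (2022) reach almost linear sparsity by intersecting subspaces that nearly contain the atoms, which they estimate from many independent samples. We observe only about $N/H$ subspaces, and each is nearly orthogonal to every atom.

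Three other ideas are borrowed:

- The joint singular vector of a known group of subspaces comes from multiset canonical correlation analysis (Kettenring, 1971).
- Enumerating small seeds and extending them is a technique from sparse PCA (Ding et al., 2019; Holtzman et al., 2020).
- Our random-code heads are a Gaussian version of the construction of Adler (2025), who studied what such heads can compute.

## 3. Methods

Following Franco et al., query features are the columns $x_i$ of $X\in\mathbb R^{D\times N}$, and key features are the columns $y_i$ of $Y\in\mathbb R^{D\times N}$. Both sets are isotropic: $XX^\top=YY^\top=(N/D)I$. We draw $X$ and $Y$ independently and uniformly subject to this constraint, and call them *random tight frames*. We state results for query features. Keys are symmetric.

Each of $L$ heads independently picks a uniformly random list of $K$ distinct query features and another of $K$ distinct key features. It should attend when the two tokens contain features in the same list position. Let $X_h,Y_h\in\mathbb R^{D\times K}$ hold the listed features of head $h$. We study two kinds of head.

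**Trained heads.** The query is $r=Xf$ and the keys are $s_j=Yg_j$, where $f,g_1,\dots,g_m$ are independent standard Gaussian vectors and $m\ge2$. The target logit of key $j$ is $t\sum f_i\,g_{j,i'}$, summed over the head's pairs $(i,i')$, for some $t>0$. The matrix $\Omega_h$ minimizes the expected cross-entropy between the target attention and $\operatorname{Softmax}_j(r^\top\Omega s_j)$ over matrices of rank at most $H$.

**Random-code heads.** Each pair receives a random code in $\mathbb R^H$. That is,
$$W_Q^h=\Lambda_h^\top X_h^\top,\qquad W_K^h=\Lambda_h^\top Y_h^\top,$$
where the matrices $\Lambda_h\in\mathbb R^{K\times H}$ have independent $N(0,1/H)$ entries.

**Scaling regime.** We let $D\to\infty$. For fixed $\delta,\alpha>0$ we assume
$$D^{1+\delta}\le N\le D^{1/\delta},\qquad D^\delta\le H\le\min(D,K),\qquad LH/N\to\alpha. \tag{R}$$
Thus $\alpha$ is the number of singular vectors per feature. An event holds *with high probability* if its probability tends to one.

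**Measuring alignment.** For a list $\mathcal Z$ of unit vectors, let
$$\mathcal A(\mathcal Z)=\frac1N\sum_{i=1}^N\max_{z\in\mathcal Z}\langle z,x_i\rangle^2\in[0,1].$$
All feature norms are $1+o(1)$ with high probability, so this is asymptotically the mean squared cosine.

## 4. Joint Singular Vectors Align with Features

Let $U_h\in\mathbb R^{D\times H}$ hold the left singular vectors of $\Omega_h$ with nonzero singular value. For a set $J$ of heads, let $U_J$ be the concatenation of these matrices. The *joint singular vector* of $J$ is the top left singular vector of $U_J$.

*Why should this help?* The projection of a feature $x$ onto a head that reads it is roughly $(H/K)x$, plus an unrelated vector of squared length $H/K$. About $\alpha K/H$ heads read $x$. Their projections sum to $\alpha x$ plus a vector of squared length $\alpha$. This suggests a squared cosine of $\alpha/(1+\alpha)$, however overloaded each head is.

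**Finding the groups.** We try every small seed of heads, and add the heads that respond most strongly to its joint singular vector. We accept the resulting group if $U_J$ has exactly one singular value well above one. Finally we remove duplicates.

**Theorem 1 (Informal).** *Suppose features are read by comparably many heads with comparable weights, any two features share few heads, and interference is small both within heads and in the residual stream. Then the algorithm returns exactly one vector per feature. Its squared cosine with feature $i$ is approximately $a_i/(1+a_i)$, where $a_i$ is the total weight that the heads give to that feature.*

The theorem uses no randomness. It therefore covers heads that have adapted to the features during training.

**Theorem 2 (Informal).** *Take trained heads under (R), with $H\log^2N\le K=o(\sqrt{HD})$. With high probability, every singular vector of every head has vanishing cosine with every feature. The algorithm nevertheless finds every feature with squared cosine $\alpha/(1+\alpha)+o(1)$. It runs in polynomial time if $K=o((H^2D)^{1/3})$.*

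## 5. How Many Features the Weights Reveal

The error in a joint singular vector consists of other features read by the same heads. The algorithm also estimates how each head encodes those features, so a regression can subtract them.

**Theorem 3 (Informal).** *Take random-code heads under (R), with $H\log^2N\le K\le\min(D,\sqrt{NH})/\log^2N$. The algorithm followed by ridge regression attains expected alignment arbitrarily close to $\min(1,\alpha)$. It runs in polynomial time if $K=o(\sqrt{HD})$.*

**Theorem 4 (Informal).** *Take random-code heads under (R). No method that computes polynomially many unit vectors from the weights has expected alignment above $\min(1,\alpha)+o(1)$. If $K/D\to\infty$, its expected alignment tends to zero. The heads still give correct logits on all pairs of single features if $K=o(D\sqrt{H/\log N})$.*

> **Results: Random-Code Heads under (R).**
> - In the range of Theorem 3, features can be recovered with vanishing mean error if and only if $\alpha\ge1$. One singular vector per feature is enough, even though none of them is a feature.
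> - For $D\ll K\ll D\sqrt{H/\log N}$, the heads use features that cannot be recovered from their weights.

## 6. Discussion

**Limitations.** The results are asymptotic, and we have not tested the algorithm on language models. It needs thresholds that depend on $N$ and $K$. Theorem 1 excludes features that are always read by the same heads.

Theorem 2 concerns global minimizers with Gaussian strengths and equal logits. The overload experiment of Franco et al. uses nonnegative strengths and unequal logits, and there most singular vectors stay aligned.

We prove the optimal constant only for random-code heads. We also do not know whether polynomial time is possible for $\sqrt{HD}\ll K\ll D$.

**Anisotropy.** Suppose the features are independent centered Gaussians with any common invertible covariance. Suppose also that heads read them through the detectors $\Sigma_X^{-1}x_i$ of Franco et al., where $\Sigma_X=XX^\top$. Then $\Sigma_X^{-1/2}X$ is a scaled random tight frame. Given $\Sigma_X$, Theorem 3 applies to the matrices $\Sigma_X^{1/2}\Omega_h$ and recovers the whitened features.

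## 7. Conclusions

In the models studied here, overloading destroys SVF alignment within each head, but alignment reappears in groups of heads that can be found from the weights. For random-code heads in the range of Theorem 3, the number of singular vectors per feature determines exactly how much can be recovered.

## A. Theoretical Results

### A.1 Roadmap to the Theorems

- **Theorem 1** analyzes the algorithm under deterministic assumptions.
- **Theorem 2** verifies those assumptions for trained heads.
- **Theorem 3** adds the regression step for random-code heads.
- **Theorem 4** bounds every possible method for random-code heads.

Unmarked norms are Euclidean or operator norms. For a vector or matrix, $O(\cdot)$ bounds this norm.

### A.2 Analysis of Joint Alignment

#### A.2.1 Setting

**Codes.** Head $h$ reads a set $S_h\subseteq[N]$ of features. It is described by a matrix $C_h\in\mathbb R^{N\times H}$ with orthonormal columns and zero rows outside $S_h$. Row $i$ of $C_h$ is the *code* $c_{hi}$. We observe only $U_h$, which approximates $XC_h$.

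Write $C=[C_1\cdots C_L]$ and $U=[U_1\cdots U_L]$. Let $c_i\in\mathbb R^{LH}$ be row $i$ of $C$, and put
$$a_i=\|c_i\|^2,\qquad J_i=\{h:i\in S_h\},\qquad G_J=U_J^\top U_J-I.$$
A subscript $J$ keeps the blocks belonging to heads in $J$. Vectors are padded with zeros when necessary.

**Assumptions.** The parameters are $\kappa\ge1$, positive numbers $\gamma,\eta,\varepsilon$, and positive integers $d,s,q,j$.

**(A1) Even sharing.** We have $d\le|J_i|\le\kappa d$ and $1/\kappa\le\gamma d\le\kappa$. For $h\in J_i$, we have $\gamma\le\|c_{hi}\|^2\le\kappa\gamma$. Two heads share at most $s$ features. Two features share at most $q\le\eta d$ heads.

**(A2) Interference within a head.** In each head, any collection of at most $4s/\eta^2$ normalized codes has Gram matrix within $\eta$ of $I$.

**(A3) Interference in the residual stream.** We have $\|U_h-XC_h\|\le\varepsilon$. For every $i$ and every $J$ with $1\le|J|\le\kappa d$,
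$$\big|\|Xv\|^2-\|v\|^2\big|\le\varepsilon\sqrt{|J|}\,\|v\|^2\quad\text{on }\operatorname{span}(\operatorname{col}C_J,e_i).$$

**(A4) Seed size.** We have $\eta\le\eta_0$, $c_0q\le j\le d$, and $\varepsilon\le\eta\gamma\sqrt j$.

Here $\eta_0$ is sufficiently small and $c_0$ sufficiently large. These constants, and all implied constants in Section A.2, depend only on $\kappa$.

If $\operatorname{col}U_h=\operatorname{col}XC_h$, the first part of (A3) follows from the second. Indeed, rotate the columns of $C_h$ so that $U_h$ is the polar factor of $XC_h$. Such rotations affect none of the other conditions.

**Algorithm.**

1. For each set $B$ of $j$ heads, take a top unit eigenvector $w$ of $G_B$. Order the other heads by decreasing $\|U_h^\top U_Bw\|$. For each integer $n$ with $d\le n\le\min(\kappa d,L)$, form $J$ from $B$ and the first $n-j$ of them.
2. Let $\lambda_1\ge\lambda_2$ be the top eigenvalues of $G_J$, and $w_J$ a top unit eigenvector. If $\lambda_1\ge\gamma d/2$ and $\lambda_2\le\sqrt\eta$, accept the candidate $\hat c=\sqrt{\lambda_1}\,w_J$.
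3. Scan the accepted candidates in decreasing order of $\lambda_1$. Keep one if its inner product with each previously kept candidate is less than $\gamma d/4$ in absolute value.

For each kept $\hat c$, output the joint singular vector $z=U\hat c/\|U\hat c\|$. The running time is $L^j\operatorname{poly}(D,L,H)$.

We use Weyl's inequality and the Davis–Kahan theorem in the following form. If $E$ is symmetric and $\|E\|\le\|v\|^2/4$, then $vv^\top+E$ has top eigenvalue $\|v\|^2+O(\|E\|)$ and top eigenvector $\pm v/\|v\|+O(\|E\|/\|v\|^2)$.

#### A.2.2 Lemmas

Both lemmas assume (A1)–(A4). The first says that only features common to many heads of $J$ are visible in $G_J$.

**Lemma 1.** *Let $1\le n=|J|\le\kappa d$ and $\theta\ge\max(2,\eta n)$. Put $F=\{i:|J\cap J_i|>\theta\}$.*

*(a) $\|C_J\|=O(1)$ and $U_J^\top U_J=C_J^\top C_J+O(\varepsilon\sqrt n)$.*

*(b) If $n\ge j$, then $G_J=\sum_{i\in F}c_{i,J}c_{i,J}^\top+O(\gamma\theta)$.*

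*(c) The normalized vectors $c_{i,J}$, $i\in F$, have Gram matrix within $\eta$ of $I$.*

*Proof.* For $h\in J$,
$$\sum_{i\in S_h}(|J\cap J_i|-1)=\sum_{l\in J\setminus\{h\}}|S_h\cap S_l|\le sn.$$
Each $i\in F\cap S_h$ contributes at least $\theta/2$. Hence $|F\cap S_h|\le2s/\eta$. Applying (A2) in each head and summing gives (c).

Take a unit vector $w=(w_h)_{h\in J}$ and put $v_h=C_hw_h$. Obtain $v'_h$ from $v_h$ by keeping its $\lceil s/\eta^2\rceil$ largest entries in absolute value, together with its entries in $F$. At most $4s/\eta^2$ nonzero entries remain, so (A2) gives
$$\|v'_h\|^2\le2\kappa\gamma\|w_h\|^2.$$
Each discarded entry therefore has square at most $2\kappa\gamma\eta^2\|w_h\|^2/s$. The discarded part has norm $O(\eta\sqrt\gamma\|w_h\|)$ on any set $S_h\cap S_l$ with $l\ne h$. Thus
$$\langle v_h,v_l\rangle=\langle v'_h,v'_l\rangle+O(\eta\gamma)\|w_h\|\|w_l\|.$$
Summing over $h\ne l$ yields
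$$w^\top(C_J^\top C_J-I)w=\Big\|\sum_hv'_h\Big\|^2-\sum_h\|v'_h\|^2+O(\eta\gamma n).$$

For $i\in F$, coordinate $i$ of $\sum_hv'_h$ is $\langle c_{i,J},w\rangle$. Every other coordinate has at most $\theta$ nonzero summands. By Cauchy–Schwarz, those coordinates contribute at most $\theta\sum_h\|v'_h\|^2=O(\gamma\theta)$. Therefore
$$C_J^\top C_J-I=\sum_{i\in F}c_{i,J}c_{i,J}^\top+O(\gamma\theta). \tag{1}$$

Taking $\theta=\max(2,n)$ makes $F$ empty and gives $\|C_J\|=O(1)$. Also $\|U_J-XC_J\|\le\varepsilon\sqrt n=O(\eta)$. With (A3), this proves (a). If $n\ge j$, then $\varepsilon\sqrt n\le\eta\gamma n\le\gamma\theta$, so (1) gives (b). ∎

**Lemma 2.** *If $B\subseteq J_i$ and $n=|J_i|$, the set $J$ formed in step 1 satisfies $|J\setminus J_i|=|J_i\setminus J|\le\eta d$.*

*Proof.* Put $\zeta=\eta+q/j$. Apply Lemma 1 to $B$ with $\theta=\max(2q,\eta j)$. Then $F=\{i\}$, and $\|c_{i,B}\|^2\ge\gamma j$. Up to sign,
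$$w=c_{i,B}/\|c_{i,B}\|+O(\zeta).$$

For $h\notin B$ and $l\in B$, we have $C_h^\top C_l=\sum_{k\in S_h\cap S_l}c_{hk}c_{lk}^\top$. By (A2), this matrix has norm $O(\gamma)$. Also by (A2), the numbers $\langle c_{lk},c_{li}\rangle$, for $k\in(S_h\cap S_l)\setminus\{i\}$, form a vector of norm $O(\eta\gamma)$. Hence
$$C_h^\top C_lc_{li}=\|c_{li}\|^2c_{hi}+O(\eta\gamma^{3/2}).$$
Sum over $l$ and use $\|C_h^\top C_B\|=O(\gamma\sqrt j)$ to get
$$C_h^\top C_Bw=\|c_{i,B}\|\,c_{hi}+O(\zeta\gamma\sqrt j).$$
By (A4), this has norm at least $\frac34\gamma\sqrt j$ if $h\in J_i$, and at most $\frac14\gamma\sqrt j$ otherwise.

The sets $E=J\setminus J_i$ and $E'=J_i\setminus J$ have a common size $b$. The ordering in step 1 gives $\|U_{E'}^\top U_Bw\|\le\|U_E^\top U_Bw\|$. Apply Lemma 1(a) to $B\cup E$ and $B\cup E'$:
$$\tfrac12\gamma\sqrt{jb}\le O(\varepsilon\sqrt{b+j})=O(\eta\gamma\sqrt{jd}).$$
So $b=O(\eta^2d)\le\eta d$. ∎

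#### A.2.3 Results

**Theorem 1. Joint Alignment.** *Under (A1)–(A4), the algorithm keeps exactly $N$ candidates. They can be labeled so that, for every $i$,*
$$\hat c_i=\pm c_i+O(\eta^{1/4}),\qquad \langle z_i,x_i\rangle^2=\frac{a_i}{1+a_i}+O(\sqrt\eta).$$
*Moreover, $\|x_i\|^2=1+O(\eta)$ and $\|U_h^\top x_i\|^2=O(\eta)$ for all $h,i$.*

*Proof.* We use Lemma 1 with $\theta=2\kappa\eta d$, so its error is $O(\eta)$.

*Every accepted candidate belongs to a feature.* Let $J$ be accepted. Since $\lambda_1\ge1/(2\kappa)$, the set $F$ is nonempty. Choose $i\in F$ maximizing $\|c_{i,J}\|$.

By Lemma 1(c), the nonzero eigenvalues of $\sum_{k\in F}c_{k,J}c_{k,J}^\top$ are within factors $1\pm\eta$ of the sorted numbers $\|c_{k,J}\|^2$. Since $\lambda_2\le\sqrt\eta$, every $k\in F\setminus\{i\}$ has $\|c_{k,J}\|^2=O(\sqrt\eta)$. By Lemma 1(c) again, the sum of their outer products has norm $O(\sqrt\eta)$. So $G_J=c_{i,J}c_{i,J}^\top+O(\sqrt\eta)$, and
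$$\lambda_1=\|c_{i,J}\|^2+O(\sqrt\eta),\qquad \hat c=\pm c_{i,J}+O(\sqrt\eta). \tag{2}$$
We say that this candidate belongs to $i$.

*Every feature has an accepted candidate.* Take $J$ from Lemma 2. For $k\ne i$ we have $|J\cap J_k|\le q+\eta d\le\theta$, so $F=\{i\}$. Also $\|c_{i,J}\|^2=a_i-O(\eta)$. Hence $\lambda_1=a_i+O(\eta)$ and $\lambda_2=O(\eta)$. This candidate is accepted and belongs to $i$.

*Exactly one candidate per feature is kept.* Let $\hat c_i$ be the first candidate in the scan that belongs to $i$. Its eigenvalue is at least $a_i-O(\eta)$. By (2), its set $J$ satisfies
$$\|c_i-c_{i,J}\|^2=a_i-\|c_{i,J}\|^2=O(\sqrt\eta).$$
This gives $\hat c_i=\pm c_i+O(\eta^{1/4})$.

Candidates belonging to different features have inner product $O(q\gamma+\sqrt\eta)=O(\sqrt\eta)$. So $\hat c_i$ is kept. By (2), a later candidate belonging to $i$ has absolute inner product at least $\gamma d/2-O(\eta^{1/4})$ with $\hat c_i$. It is therefore discarded.

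*Alignment.* For the kept set $J$, we have $\|U_Jw_J\|^2=1+\lambda_1=1+a_i+O(\sqrt\eta)$. By (A3) and polarization,
$$\langle x_i,U_Jw_J\rangle=\langle c_i,w_J\rangle+O(\eta)=\pm\sqrt{a_i}+O(\sqrt\eta).$$
Squaring and dividing gives the formula.

Finally, (A3) gives $\|x_i\|^2=1+O(\varepsilon)$ and $U_h^\top x_i=c_{hi}+O(\varepsilon)$. Here $\varepsilon=O(\eta)$ and $\gamma\le\kappa/d\le\kappa\eta$. ∎

### A.3 Analysis of the Random Model

#### A.3.1 Setting

We now use the model of Section 3 under (R). Implied constants may depend on $\alpha$, $\delta$, and the fixed ridge parameter $\rho$ introduced below.

The set $S_h$ is the head's list of query features. When $K\le D$, the matrix $X_h$ is almost surely injective. We then let $C_h$ be an orthonormal basis of
$$\{v\in\mathbb R^{S_h}:Xv\in\operatorname{col}\Omega_h\}.$$
For random-code heads, this is the column space of $\Lambda_h$, placed on $S_h$. It is uniformly distributed and independent of $X$ and of the other heads. For trained heads, we identify it in the proof of Theorem 2.

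Set
$$\gamma=\frac H{2K},\qquad d=\Big\lceil\frac{LK}{2N}\Big\rceil,\qquad \kappa=\max(3,\alpha,5/\alpha).$$
We always choose $\eta\to0$ with $\eta\ge(\log N)^{-1/3}$. Given $q$ and $\varepsilon$, we take
$$j=\big\lceil\max\big(c_0q,\ \varepsilon^2/(\eta\gamma)^2\big)\big\rceil.$$
Then (A4) reduces to $j\le d$.

#### A.3.2 Lemmas

**Lemma 3.** *Let $X$ be a $D\times N$ random tight frame, for any $D\le N$. Fix an $n$-dimensional subspace and $u\ge0$, and put $\tau=(n+u)/D$. With probability at least $1-2e^{-u}$, every $v$ in that subspace satisfies*
$$\big|\|Xv\|^2-\|v\|^2\big|\le O(\sqrt\tau+\tau)\|v\|^2.$$

*Proof.* Dasgupta and Gupta (2003, Lemma 2.2) show the following for a fixed unit vector $v$. The probability that $\|Xv\|^2\ge\beta$ when $\beta>1$, or that $\|Xv\|^2\le\beta$ when $\beta<1$, is at most $\exp(D(1-\beta+\log\beta)/2)$.

Apply this on a $1/4$-net of the subspace's unit sphere, of size at most $9^n$. The norm of a symmetric form is at most twice its largest absolute value on the net. ∎

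**Lemma 4.** *Suppose $H\log^2N\le K\le\sqrt{NH}/\log^2N$. Suppose each $\operatorname{col}C_h$, given $S_h$, is a uniform $H$-dimensional subspace of $\mathbb R^{S_h}$. These subspaces need not be independent. With high probability, (A1) and (A2) hold with $q=O(\log N)$, and $\max_i|a_i-\alpha|=o(1)$. If $K^2\le HD\log N$, one can take $q=O(1)$.*

*Proof.* Each $|J_i|$ is binomial with mean $LK/N\ge(\alpha-o(1))\log^2N$. By Chernoff's bound, all of them are $(1+o(1))LK/N$.

Put $s=\lceil6H/\log^4N\rceil$. Two given heads share at least $s$ features with probability at most $(eK^2/(Ns))^s\le2^{-s}$. This is smaller than any power of $1/N$.

Two given features share at least $q$ heads with probability at most $(LK^2/N^2)^q$. The base is $O(\log^{-4}N)$, so $q=\lceil3\log N\rceil$ suffices for a union bound. If $K^2\le HD\log N$, the base is $O(D\log N/N)$, and a constant $q$ suffices. In both cases $q\le\eta d$.

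In a uniformly random basis, $\sqrt{K/H}\,C_h^\top$ restricted to $S_h$ is an $H\times K$ random tight frame. Apply Lemma 3 to all its coordinate subspaces of dimension $n=\lfloor4s/\eta^2\rfloor$, with $u=(n+2)\log N$. Simultaneously for all heads, the distortion is
$$O\big(1/(\eta\log^{3/2}N)\big)=o(\eta).$$
This gives (A2) and $\|c_{hi}\|^2=(1+o(1))H/K$ for $h\in J_i$. The remaining claims follow. ∎

The next lemma uses the resolvent method of Marchenko and Pastur (1967).

**Lemma 5.** *Take random-code heads with $K\le D$ and $K/H\to\infty$. Fix $\rho\in(0,1]$ and let $R=(CC^\top+\rho I)^{-1}$. Then*
$$\limsup\ \mathbb E\,\rho\operatorname{tr}R/N\le(1-\alpha)_++\sqrt\rho.$$

*Proof.* Since $R$ does not depend on the choice of bases $C_h$, take them uniformly at random. Let $R_h$ be the resolvent with head $h$ omitted. Put $Q_h=C_h^\top R_hC_h$ and $\mu=\operatorname{tr}R/N$. The Woodbury identity gives
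$$N-\rho\operatorname{tr}R=\sum_h\operatorname{tr}C_h^\top RC_h=\sum_h\operatorname{tr}Q_h(I+Q_h)^{-1}. \tag{3}$$

Let $M_h$ be the principal submatrix of $R_h$ on $S_h$, and put $\mu_h=\operatorname{tr}M_h/K$. Given $R_h$, the variable $\mu_h$ has mean $\operatorname{tr}R_h/N$ and variance $O(1/K)$. Also $|\operatorname{tr}R_h-\operatorname{tr}R|\le H/\rho$.

The matrix $M'=M_h-\mu_hI$ is traceless and has norm at most $1/\rho$. For uniform orthonormal $v_1,v_2\in\mathbb R^K$,
$$\mathbb E(v_1^\top M'v_1)^2=\frac{2\operatorname{tr}M'^2}{K(K+2)},\qquad \mathbb E(v_1^\top M'v_2)^2\le\frac{\|M'\|^2}{K-1}.$$
It follows that $\mathbb E\|Q_h-\mu I\|_F^2=O(H^2/K)$. So the eigenvalues of $Q_h$ have expected mean distance $O(\sqrt{H/K})$ from $\mu$.

Put $\xi=\rho\mu\in[0,1]$. Equation (3) becomes
$$1-\xi=\frac{\alpha\xi}{\rho+\xi}+e,\qquad\mathbb E|e|\to0.$$
Rearranging gives $\xi(\xi+\alpha-1)\le\rho+2|e|$. Hence $\xi\le(1-\alpha)_++\sqrt{\rho+2|e|}$. Take expectations. ∎

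#### A.3.3 Results

**Theorem 2. Trained Heads Align Only Jointly.** *Take trained heads under (R), with $H\log^2N\le K=o(\sqrt{HD})$. For a suitable $\eta$, with high probability,*
$$\max_{h,i}\|U_h^\top x_i\|=o(1),\qquad \max_i\Big|\langle z_i,x_i\rangle^2-\frac\alpha{1+\alpha}\Big|=o(1).$$
*If $K^3=o(H^2D)$, the running time is polynomial.*

*Proof.* We first identify the minimizer. Let $p_T$ be the target attention. The matrix
$$\mathbb E\Big[f\sum_jp_T(j)g_j^\top\Big]$$
vanishes outside the listed coordinates, by independence and zero means. Its listed $K\times K$ block commutes with every orthogonal matrix, because rotating both lists of strengths together preserves the target logits. So this block is $\beta I$.

Moreover, $\beta>0$. Indeed, $tK\beta$ is the expected softmax-weighted average of the target logits. That average almost surely exceeds their plain average, which has mean zero.

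With $Z=X_hY_h^\top$, the loss is therefore
$$\Phi(\Omega)-\beta\langle\Omega,Z\rangle,\qquad \Phi(\Omega)=\mathbb E\log\sum_j e^{r^\top\Omega s_j}.$$
The loss is at least $\mathbb E[\min_jp_T(j)\,|r^\top\Omega(s_1-s_2)|]$, which is a norm of $\Omega$. Thus a minimizer of rank at most $H$ exists.

Since $D+K\le N$, the matrices $X_h$ and $Y_h$ have densities. So $Z$ almost surely has rank $K$ and distinct nonzero singular values.

The tokens are independent isotropic Gaussians. Hence $\Phi(\Omega)$ depends only on the singular values of $\Omega$, through a smooth function that is even in each argument. Von Neumann's trace inequality says that
$$\langle\Omega,Z\rangle\le\sum_k\sigma_k(\Omega)\sigma_k(Z),$$
with equality when the singular vectors match. A minimizer must attain equality. It must also have $\sigma_H(\Omega)>0$. Otherwise, after matching singular vectors, increasing $\sigma_H$ would change the loss at rate $-\beta\sigma_H(Z)<0$.

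Write its SVD as
$$\Omega=\sum_{k\le H}(\sigma_k-\sigma_{k+1})\,U_{\le k}V_{\le k}^\top.$$
Each $\langle U_{\le k}V_{\le k}^\top,Z\rangle$ is at most $\sum_{l\le k}\sigma_l(Z)$, so equality holds at $k=H$. Since $\sigma_l(U_h^\top Z)\le\sigma_l(Z)$, these singular values agree for all $l\le H$. As $\sigma_H(Z)>\sigma_{H+1}(Z)$, the matrix $U_h$ spans the top $H$ left singular vectors of $Z$.

In particular, $\operatorname{col}U_h\subseteq\operatorname{col}X_h$. Replacing $(X_h,Y_h)$ by $(X_hO,Y_hO)$, for orthogonal $O$, preserves both their law and $Z$. It rotates $\operatorname{col}C_h$ by $O^\top$. So $\operatorname{col}C_h$ is uniformly distributed, and Lemma 4 applies with $q=O(1)$.

The codes depend on $X$, but their supports do not. For $|J|=n\le\kappa d$, apply Lemma 3 to the coordinates $\{i\}\cup\bigcup_{h\in J}S_h$, with $u=(n+3)\log N$. Here $\tau=O(nK/D)=o(1)$. A union bound gives (A3) with $\varepsilon=O(\sqrt{K/D})$.

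Choose $\eta$ so that $K^2/(HD)=o(\eta^2)$. Then
$$j=O\big(1+K^3/(\eta^2H^2D)\big)=o(d),$$
and Theorem 1 proves both estimates. If $K^3=o(H^2D)$, also require $\eta^2\ge K^3/(H^2D)$. Then $j=O(1)$. ∎

**The regression step.** Let $\hat C$ have the kept candidates as rows. Put $M=\lceil D/\log N\rceil$. If a head's block of $\hat C$ has more than $M$ nonzero rows, replace that block by zero. Output the normalized nonzero columns of
$$\hat X=U\hat C^\top(\hat C\hat C^\top+\rho I)^{-1}.$$

**Theorem 3. Optimal Recovery.** *Take random-code heads under (R), with $H\log^2N\le K\le\min(D,\sqrt{NH})/\log^2N$. For each fixed $\rho\in(0,1]$, the output satisfies*
$$\liminf\mathbb E\mathcal A\ge\min(1,\alpha)-\sqrt\rho.$$
*For a suitable $\eta$, the running time is $N^{O(1+K^2\log N/(HD))}$, and it is polynomial if $K=o(\sqrt{HD})$.*

*Proof.* Lemma 4 gives (A1) and (A2). The spaces in (A3) are now independent of $X$ and have dimension at most $|J|H+1$. Lemma 3, with $u=(|J|+3)\log N$, gives (A3) with $\varepsilon=O(\sqrt{H/D})$. In both cases of Lemma 4,
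$$j=O\big(1+K^2/(\eta^2HD)\big)=o(d).$$
This gives the general time bound. If $K=o(\sqrt{HD})$, choose $\eta\ge K/\sqrt{HD}$ to get $j=O(1)$.

*The codes are accurate.* Apply Theorem 1. Match the labels and signs of the rows of $\hat C$ to those of $C$. This only permutes and changes the signs of columns of $\hat X$.

At most $\kappa dN/M=o(L)$ blocks are replaced by zero, and each adds at most $H$ to the squared error. So $\Delta=\hat C-C$ satisfies $\|\Delta\|_F^2=o(N)$. Each column of $\Delta$ has at most $M+K\le2M$ nonzero entries. Each row is supported on at most $2\kappa d$ heads.

*The regression is stable.* With $R$ as in Lemma 5, define
$$X^\circ=XCC^\top R=X-\rho XR,\qquad V=XC-X^\circ C=\rho XRC.$$
Since $VC^\top=\rho X^\circ$, direct expansion gives
$$(\hat X-X^\circ)(\hat C\hat C^\top+\rho I)=(U-XC-X^\circ\Delta)\hat C^\top+V\Delta^\top.$$
Consequently,
$$\|\hat X-X^\circ\|_F\le\frac{\|U-XC\|_F+\|X^\circ\Delta\|_F}{2\sqrt\rho}+\frac{\|V\Delta^\top\|_F}\rho. \tag{4}$$
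We have $\|U-XC\|_F\le\varepsilon\sqrt{LH}=o(\sqrt N)$.

For the other terms, consider two families of subspaces:

- the images under $CC^\top R$ of coordinate subspaces of dimension $2M$;
- the spaces $R\operatorname{col}C_J$ with $|J|\le2\kappa d$.

There are $e^{O(D)}$ such subspaces. All have dimension at most $D$, and they are independent of $X$. Lemma 3, with $u$ a large multiple of $D$, shows that with high probability $X$ has norm $O(1)$ on all of them.

Now $\|CC^\top R\|\le1$ and $\|\rho RC\|\le1$. Working column by column shows that $\|X^\circ\Delta\|_F$ and $\|V\Delta^\top\|_F$ are both $O(\|\Delta\|_F)$. Hence the right side of (4) is $o(\sqrt N)$.

*Conclusion.* Since $\|X\|_F^2=N$, we have $1-\mathcal A\le\min(1,\|\hat X-X\|_F^2/N)$. Since $\mathbb EX^\top X=I$,
$$\mathbb E\|X^\circ-X\|_F^2=\rho^2\,\mathbb E\operatorname{tr}R^2\le\rho\,\mathbb E\operatorname{tr}R.$$
Also $\|X^\circ-X\|_F\le\sqrt N$ always. Thus $\mathbb E(1-\mathcal A)\le\mathbb E\rho\operatorname{tr}R/N+o(1)$. Lemma 5 completes the proof. ∎

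**Theorem 4. Limits of Recovery from Weights.** *Take random-code heads under (R). Let $\mathcal Z$ be a list of at most $n=N^{O(1)}$ unit vectors, computed in any way from all the matrices $W_Q^h,W_K^h$.*

*(a) $\limsup\mathbb E\mathcal A(\mathcal Z)\le\min(1,\alpha)$.*

*(b) If $K/D\to\infty$, then $\mathbb E\mathcal A(\mathcal Z)\to0$.*

*(c) With high probability, for all $h,i,k$,*
$$x_i^\top\Omega_hy_k=\mathbf 1\{(i,k)\text{ is a pair of head }h\}+O\big((1+K/D)\sqrt{\log N/H}\big).$$

*Proof of (a).* Condition on $Y$, the lists, the codes, and any randomness of the method. The weights depend on $X$ only through $X\Pi$, for a fixed orthogonal projection $\Pi$ of rank $p\le LH$. Since $\mathcal A\le1$, we may assume $p<N$.

Replace $X$ by $XO$, where $O$ fixes the range of $\Pi$ and is uniformly orthogonal on its kernel. This preserves the law of $X$ and leaves $\mathcal Z$ unchanged. For $z\in\mathcal Z$,
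$$\langle z,XO(I-\Pi)e_i\rangle=\langle(I-\Pi)X^\top z,\ O(I-\Pi)e_i\rangle.$$
The first vector on the right has norm at most $\sqrt{N/D}$. The second is uniform on a sphere of radius $\sqrt{1-\Pi_{ii}}$ in dimension $N-p$. The subgaussian maximal inequality gives
$$\mathbb E\max_{z\in\mathcal Z}\langle z,XO(I-\Pi)e_i\rangle^2=O\Big(\frac ND\cdot\frac{1-\Pi_{ii}}{N-p}\log2n\Big).$$
The sum over $i$ is $O(N\log(2n)/D)=o(N)$. Also $\mathbb E\|X\Pi\|_F^2=p$. Minkowski's inequality now gives $\sqrt{\mathbb E\mathcal A}\le\sqrt{LH/N}+o(1)$.

*Proof of (b).* Stack $X_h$ above $Y_h$ to form $F_h\in\mathbb R^{2D\times K}$, and put $\Sigma_h=(D/K)F_hF_h^\top$. Given the features and lists, the weights of head $h$ are, up to a fixed scale, $H$ independent samples from $N(0,\Sigma_h)$.

We claim that with high probability $\|\Sigma_h-I\|=O(\sqrt{D/K})$ for all $h$. Reorder both dictionaries so that the head's lists come first, and fix a unit vector $(a,b)\in\mathbb R^{2D}$. The vectors $X^\top a$ and $Y^\top b$ are independent and uniform on spheres. Their sum is rotation invariant. For $1\le u\le K$, its squared norm is $(N/D)(1+O(\sqrt{u/N}))$, except with probability $2e^{-u}$.

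The vector $F_h^\top(a,b)$ consists of the first $K$ coordinates of this sum. By Lemma 3, with $K$ in place of $D$, the quadratic form of $\Sigma_h$ at $(a,b)$ is $1+O(\sqrt{u/K})$, except with probability $4e^{-u}$. Take $u$ to be a large multiple of $D$. A union bound over the heads and a net of size $9^{2D}$ proves the claim.

Let $Q$ be the joint law of features, lists and weights in which all weight samples are instead independent $N(0,I)$. Let $P$ be the true law, with this replacement made only when the claim fails. The expectation of $\mathcal A$ under $P$ is within $o(1)$ of the true one. When the claim holds, each sample contributes relative entropy $O(\|\Sigma_h-I\|_F^2)$. Hence
$$\mathrm{KL}(P\|Q)=O(LHD^2/K)=O(ND^2/K).$$

Under $Q$, the list $\mathcal Z$ is independent of $X$. Represent $X$ as $\sqrt{N/D}\,(\Gamma\Gamma^\top)^{-1/2}\Gamma$, where $\Gamma$ has independent $N(0,1/D)$ entries. Then $X$ is independent of $\Gamma\Gamma^\top$, so $\mathbb E[\Gamma\mid X]=\nu X$ for a scalar $\nu$. The bound $\mathbb E\sigma_{\min}(\Gamma)\ge\sqrt{N/D}-1$ (Davidson and Szarek, 2001, Theorem II.13) gives $\nu\ge1/2$.

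For fixed unit vectors $z_1,\dots,z_N$, Jensen's inequality yields
$$\mathbb E\exp\Big(\frac D{16}\sum_i\langle z_i,x_i\rangle^2\Big)\le\mathbb E\exp\Big(\frac D4\sum_i\langle z_i,\Gamma e_i\rangle^2\Big)=2^{N/2}.$$
Summing over the at most $n^N$ choices from $\mathcal Z$ gives $\mathbb E_Qe^{DN\mathcal A/16}\le(2n)^N$. The Donsker–Varadhan inequality $\mathbb E_P\psi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^\psi$ now gives
$$\mathbb E_P\mathcal A=O\big(D/K+\log(2n)/D\big)=o(1).$$

*Proof of (c).* This is the analogue of Adler's interference estimate. Put $a=X_h^\top x_i$ and $b=Y_h^\top y_k$. Lemma 3 gives $\|a\|^2,\|b\|^2=O(1+K/D)$. By Bernstein's inequality,
$$x_i^\top\Omega_hy_k=a^\top\Lambda_h\Lambda_h^\top b=\langle a,b\rangle+O\big(\|a\|\|b\|\sqrt{\log N/H}\big).$$

Place the entries of $a$ on the head's key coordinates to obtain $\tilde a\in\mathbb R^N$, which is independent of $Y$. Lemma 3 on $\operatorname{span}(\tilde a,e_k)$ gives
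$$\langle a,b\rangle=\langle Y\tilde a,Ye_k\rangle=\tilde a_k+O\big(\|a\|\sqrt{\log N/D}\big).$$
If $k$ is unlisted, then $\tilde a_k=0$. Otherwise $\tilde a_k$ is the inner product of $x_i$ with the query feature paired with $k$. By Lemma 3, this equals the stated indicator up to $O(\sqrt{\log N/D})$.

With suitable constants, each estimate fails with probability $O(N^{-4})$. A union bound over $h,i,k$, together with $H\le D$, completes the proof. ∎
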